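# How Many Speed-Limit Updates Does a Performance Barrier Need? Timing-Only Control of Linearized Traffic Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linearized Aw–Rascle–Zhang (ARZ) model of a congested freeway whose variable speed limit (VSL) displays sampled values of the backstepping law. We ask how few updates keep the Lyapunov function below an exponential performance barrier when only the update times may be chosen. The model is exact and disturbance-free, and the full state is known.

Existing triggers guarantee a count that grows at most linearly in time. We construct a self-trigger that respects the barrier forever, with a total number of updates bounded independently of the initial state. For barrier rate $b$, Lyapunov weight $b+1/T$, and road parameters off one explicit curve, the least such bound is $e^{(1+o(1))bT/2}$ as $b\to\infty$, where $T$ is the round-trip time of the waves. No piecewise-constant input has a smaller exponent.

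If updates are confined to a uniformly separated set of instants fixed in advance, a dense set of initial states needs at least order $\ln t$ updates by time $t$. One suitably chosen timetable attains this order for all initial states. The constructed schedules have a positive, but possibly very short, minimal dwell-time.

## I. Introduction

### A. Boundary control of the ARZ model by a speed limit

The ARZ model [2] describes stop-and-go waves in congested traffic. Its linearization is a $2\times2$ hyperbolic system, which a downstream VSL stabilizes by backstepping [3], [4]. Drivers cannot follow a continuously changing sign, so the control law must be sampled and held [5].

Zhang, Rathnayake, Diagne and Krstic [1] treat the average time between updates as a safety index. Following Ong and Cortés [6], they let the Lyapunov function increase as long as it stays below a decaying exponential, the performance barrier. In their example this lowers the number of updates in an hour from 43 to 15. We ask how far the count can be lowered with the same control law and the same Lyapunov functional.

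### B. Sampled-data and event-based control

The designs in [1], [5] guarantee a minimal dwell-time, and hence $O(t)$ updates by time $t$. Later work gives the same type of guarantee with global exponential stability [7], with an observer-based barrier [8], and for classes of abstract linear systems [9]. We know of no sublinear bound for a sampled backstepping law.

In finite dimensions, nonuniform sampling can stabilize a loop even when the individual periods do not [10]. The closest work in purpose is that of Gleizer, Madnani and Mazo [11]. They show that triggering as late as possible can be suboptimal, and they nearly maximize the average inter-sample time over a finite set of holding times.

If the displayed values could be chosen freely, finitely many updates would suffice by the classical device of cancelling the slow modes. Here the feedback dictates the values, so the cancellation must come from timing.

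### C. Results

Call a finite sequence of updates a *burst*. We prove that positive multiples of the transition operators of bursts approximate every bounded operator in the weak operator topology. A fixed-point argument then cancels any finite set of modes exactly.

A burst adapted to the state removes the slow modes once and for all. A burst fixed in advance can cancel only what the slow modes themselves contribute. The fast modes leak back, so the burst must be repeated, but at geometrically growing intervals.

Several tools are borrowed. Reductions of hyperbolic systems to delay equations appear in [12], and explicit kernels in [13]. Enlarging a family of maps by limits follows Jurdjevic and Kupka [14]. Passing from approximate to exact control of finite-dimensional projections follows Agrachev and Sarychev [15].

### D. Contributions

All results concern the nominal linearized model.

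*Major contributions:*

- A self-trigger that keeps the barrier with a uniformly bounded number of updates, and the sharp exponent of that number for generic roads and weight $b+1/T$ (Theorem 2).
- A logarithmic lower bound, on a dense set of initial states, for triggers confined to a uniformly separated clock, and a timetable of matching order (Theorem 3).

*Other contribution:*

- The approximation of arbitrary operators, up to positive factors, by timing alone (Theorem 1).

### E. Notation

$H=L^2((0,T);\mathbb R)$ has norm $\|\cdot\|$, and $\mathcal B$ is its algebra of bounded operators. WOT is the weak operator topology. Functions in $L^\infty$ are identified with multiplication operators, and $L^\infty_+$ denotes the nonnegative ones. A hat denotes the Laplace transform, with functions on $(0,T)$ extended by zero. Constants $c,C>0$ may change from line to line.

### F. Organization

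Section II reduces the loop to a scalar equation. Section III studies bursts. Sections IV and V treat state-dependent and clock-driven updates, and Section VI concludes. The Appendix contains the quantitative construction.

## II. Continuous-time Control and Emulation

### A. The ARZ model

In the coordinates of [1], the linearized model on $0<x<\ell$ is

$$
\begin{aligned}
\bar w_t+v_1\bar w_x&=c_2e^{(a_1-a_2)x/\ell}\,\bar v, & \bar w(0,t)&=-r_0\bar v(0,t),\\
\bar v_t-v_2\bar v_x&=-c_1e^{(a_2-a_1)x/\ell}\,\bar w, & \bar v(\ell,t)&=r_1u(t).
\end{aligned}\tag{1}
$$

Here $u$ is the deviation of the VSL from the equilibrium speed. The wave speeds are $v_1=v^\star$ and $v_2=\gamma p^\star-v^\star$, and

$$a_i=c_i\ell/v_i,\qquad r_0=v_2/v_1,\qquad r_1=e^{a_2},\qquad T=\ell/v_1+\ell/v_2 .$$

### B. Backstepping and the performance barrier

A boundedly invertible Volterra transformation [1], [3], [4] maps (1) to

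$$\alpha_t+v_1\alpha_x=0,\quad \beta_t-v_2\beta_x=0,\quad \alpha(0,t)=-r_0\beta(0,t),\quad \beta(\ell,t)=r_1d(t),$$

with $\beta(0,t)=\bar v(0,t)$. Here $d=u-U$ is the holding error, and

$$U(t)=\frac1{r_1}\int_0^\ell\big(L^{21}(\ell,x)\alpha(x,t)+L^{22}(\ell,x)\beta(x,t)\big)dx$$

is the backstepping law, whose kernels are bounded. Up to a constant factor, the Lyapunov functional of [1] is

$$V_1=\int_0^\ell\Big(\frac{\alpha^2}{v_1}e^{-\mu x/v_1}+\frac{r_0^2\beta^2}{v_2}e^{\mu x/v_2}\Big)dx .$$

A *schedule* is a finite or infinite sequence $0=t_0<t_1<\cdots$ with no finite accumulation point. It applies $u=U(t_j)$ on $[t_j,t_{j+1})$, and a last value is held forever. We write $N(t)$ for the number of updates in $[0,t]$. The schedule *keeps the barrier* if

$$V_1(t)\le e^{-bt}V_1(0)\qquad\text{for all }t\ge0. \tag{2}$$

This is the barrier of [1] without the extra allowance given by its dynamic variable. Our lower bounds permit any constant factor in (2), so they also apply to the barrier of [1].

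**Assumption 1.** *Throughout, $\ell,v_1,v_2,c_1,c_2>0$ and $0<b<\mu$, as in [1].*

### C. A scalar equation for the holding error

Define the history $d_t\in H$ by $d_t(s)=d(t-T+s)$, and write $f=d_0$.

**Proposition 1.** *The $L^2$ state of (1) corresponds to $d_t$ by a linear isomorphism, and*

$$U(t)=\int_0^Tk(s)d(t-s)\,ds,\qquad V_1=\mathrm{const}\cdot V,\qquad V(t):=\int_0^Te^{-\mu s}d^2(t-s)\,ds,$$

*where*

$$k(T\theta)=\frac{a_1}{T}e^{(a_2-a_1)\theta}\sum_{n\ge0}\frac{(a_1a_2\theta(1-\theta))^n}{(n!)^2}\Big(\frac{a_2(1-\theta)}{n+1}-1\Big).$$

*The kernel $k$ is smooth and nonconstant, $k(T)<0$, and $1+\hat k(0)=e^{-a_1}$. Moreover, $k'(T)\neq0$ if and only if*

$$a_1(1+a_2)\ne2a_2 . \tag{3}$$

**Proof.** Along characteristics,

$$\beta(x,t)=r_1d\big(t-\tfrac{\ell-x}{v_2}\big),\qquad \alpha(x,t)=-r_0r_1d\big(t-\tfrac{\ell}{v_2}-\tfrac{x}{v_1}\big).$$

At $t=0$ these identities define $f$. Substitution gives the formulas for $U$ and $V_1$ with some bounded $k$.

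To identify $k$, put $z=\lambda T+a_1-a_2$ and solve $\phi''+z\phi'=a_1a_2\phi$ with $\phi(0)=1$, $\phi'(0)=-a_1$. Then

$$\bar v=e^{\lambda(t+x/v_2)}\phi(x/\ell),\qquad \bar w=\frac{r_0}{a_1}e^{\lambda(t+x/v_2)+(a_1-a_2)x/\ell}\phi'(x/\ell)$$

solves (1), with $r_1d=e^{\lambda(t+\ell/v_2)}$ and $u=\phi(1)d$. Hence $1+\hat k(\lambda)=\phi(1)$. For $\lambda=0$ we have $\phi(y)=e^{-a_1y}$. In general,

$$\hat\phi(p)=(p+z-a_1)\sum_{n\ge0}\frac{(a_1a_2)^n}{p^{n+1}(p+z)^{n+1}} .$$

At $y=1$, the inverse transform of $p^{-i-1}(p+z)^{-j-1}$ equals $\int_0^1\frac{(1-\theta)^i\theta^j}{i!\,j!}e^{-z\theta}d\theta$. This gives the series. In particular,

$$k(T)=-\frac{a_1}{T}e^{a_2-a_1},\qquad k'(T)=\frac{|k(T)|}{T}(a_1+a_1a_2-2a_2).$$

If $k(0)=k(T)$, then $a_1=a_2-\ln(1-a_2)>2a_2$, so $k'(T)>0$. Thus $k$ is nonconstant. ∎

An update resets $d$ to zero. Between updates,

$$\dot d(t)=-k(0)d(t)-\int_0^Tk'(s)d(t-s)\,ds+k(T)d(t-T). \tag{4}$$

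On $(0,T)$ this reads $\dot d=Df-Jd$, where

$$D=k(T)(\mathrm{Id}+K),\qquad (Kf)(t)=\int_t^T\kappa(s-t)f(s)\,ds,\qquad \kappa(r)=-\frac{k'(T-r)}{k(T)},$$

and $(Jd)(t)=k(0)d(t)+\int_0^tk'(t-s)d(s)\,ds$. Since $K$ is a Volterra operator, $D$ is invertible.

The characteristic function of (4) is

$$\Delta(\lambda)=\lambda(1+\hat k(\lambda))=\lambda-k(T)e^{-\lambda T}+k(0)+\widehat{k'}(\lambda).$$

For any input with $N$ constant pieces,

$$\Delta(\lambda)\hat d(\lambda)=\widehat{Df}(\lambda)+\sum_{j=0}^{N-1}\eta_je^{-\lambda t_j}, \tag{5}$$

where $\eta_0=d(0^+)$ and the other $\eta_j$ are the jumps of $u$. Under the sampled law, $\eta_0=0$.

### D. Fast sampling and long holds

**Lemma 1.** *(a) There are $C,\omega>0$ such that $\|d_t\|\le Ce^{\omega t}\|f\|$ for every schedule.*

*(b) Suppose a scheduling rule satisfies*

$$\|d_t\|\le Me^{-bt/2}\|f\|\qquad\text{for all }f\text{ and all }t\ge0. \tag{6}$$

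*Then the rule keeps the barrier when it is preceded by a fixed finite run of equally spaced updates, of any sufficiently small period. If $\mu=b+1/T$, a run of $C(1+b+\ln M)e^{bT/2}$ updates suffices, with $C$ depending only on the road.*

**Proof.** (a) Since $d(t_j^+)=0$, equation (4) gives $|d(t)|\le C\int_{-T}^t|d|$. Apply Gronwall's inequality.

(b) Put $b'=(b+\mu)/2$. Then

$$\frac{d}{dt}\big(e^{b't}V\big)=e^{b't}\big(d^2(t)-(\mu-b')V-e^{-\mu T}d^2(t-T)\big).$$

By (4), $\dot d=-k(0)d+\rho$ with $\rho^2\le Ce^{\mu T}\big(V+e^{-\mu T}d^2(t-T)\big)$. On a hold of length $h\le\min\{1,1/\mu\}$, the Cauchy–Schwarz inequality gives

$$\int_{t_j}^te^{b's}d^2\,ds\le Ch^2\int_{t_j}^te^{b's}\rho^2\,ds .$$

Hence $V(t)\le e^{-b't}V(0)$ whenever $Ch^2e^{\mu T}\le\min\{1,\mu-b'\}$. Sample in this way until a time $T_0$ with $(b'-b)T_0\ge\mu T+2\ln M$, and then start the rule. Since $V\le\|d_t\|^2\le e^{\mu T}V$, (2) follows. For $\mu=b+1/T$, take $h=ce^{-bT/2}$. ∎

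Let $G_tf$ be the history after one update and a hold of length $t$. Call $\sigma>0$ *regular* if

$$\delta_\sigma:=\inf_{\operatorname{Re}\lambda=-\sigma}|\Delta(\lambda)|>0 .$$

On $\operatorname{Re}\lambda\ge-\sigma$ we have $\Delta(\lambda)=\lambda+O(e^{\sigma T})$. This half-plane therefore contains finitely many zeros, and all but a discrete set of $\sigma$ are regular.

Let $\mathcal E_\sigma$ be the space of real combinations of the functions $t^je^{\lambda t}$, where $\Delta(\lambda)=0$, $\operatorname{Re}\lambda>-\sigma$, and $j$ is less than the multiplicity of $\lambda$. Define the finite-dimensional spaces

$$Y_\sigma=\mathcal E_\sigma|_{(0,T)},\qquad Z_\sigma=\{D^*[e(-\,\cdot)]:e\in\mathcal E_\sigma\}.$$

**Lemma 2.** *(a) For all large integers $m$, $\Delta$ has distinct zeros $\lambda_m$ with $\operatorname{Re}\lambda_m=-T^{-1}\ln m+O(1)$.*

*(b) For regular $\sigma$, $G_t=E_t+F_t$, where $E_t$ has range in $Y_\sigma$ and vanishes on $Z_\sigma^\perp$, and*

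$$\|F_t\|\le C(1+\delta_\sigma^{-1})e^{2\sigma T}e^{-\sigma t}$$

*with $C$ independent of $\sigma$.*

**Proof.** (a) Choose $\lambda_m^0$ with $k(T)e^{-\lambda_m^0T}=2\pi im/T$ and $\operatorname{Im}\lambda_m^0=2\pi m/T+O(1)$. Near $\lambda^0_m$ we have $\widehat{k'}=O(m/\ln m)$. Hence $\Delta(\lambda_m^0+\zeta)/(2\pi im/T)\to1-e^{-\zeta T}$ locally uniformly. Apply Hurwitz's theorem.

(b) By (5), $\hat d=\widehat{Df}/\Delta$. This function is integrable on zero-free vertical lines and tends to zero at infinity in vertical strips. Move the inversion contour to $\operatorname{Re}\lambda=-\sigma$. We obtain $1_{t>0}\,d=e+r$ on $\mathbb R$, where $e\in\mathcal E_\sigma$ is the sum of the residues. If $f\perp Z_\sigma$, then $e=0$. Plancherel's theorem gives

$$\|e^{\sigma\cdot}r\|_{L^2(\mathbb R)}\le Ce^{\sigma T}\|f\|/\delta_\sigma .$$

Let $E_tf$ be the history of $e$. Then $F_tf$ is the history of $r$ plus, for $t<T$, a translated piece of $f$. ∎

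## III. Control by Timing Alone

We identify a burst with its transition operator $G_{\tau_n}\cdots G_{\tau_1}$, where all $\tau_j>0$. A *pass* is a burst of duration $T$.

Given the partition $(t_j)$ of $[0,T]$ that defines a pass, put $(\mathcal Ig)(t)=\int_{t_j}^tg$ on $[t_j,t_{j+1})$. The pass maps $f$ to the solution $d$ of

$$d=\mathcal I(Df-Jd). \tag{7}$$

Its operator $(\mathrm{Id}+\mathcal IJ)^{-1}\mathcal ID$ is norm-continuous in the partition points, because $\mathcal I$ is continuous in the Hilbert–Schmidt norm.

**Lemma 3.** *For continuous $\varphi>0$ on $[0,T]$, let $P_{n,\varphi}$ be the pass whose $n$ holds carry equal shares of $\int_0^T\varphi^{-1}$. Put $\gamma_{n,\varphi}=2n/\int_0^T\varphi^{-1}$. Then $\gamma_{n,\varphi}P_{n,\varphi}\to\varphi D$ in WOT, with bounded norms, uniformly over compact sets of such $\varphi$.*

**Proof.** Since $\|\mathcal I\|=O(1/n)$, we have $P_{n,\varphi}=\mathcal ID+O(n^{-2})$. The $j$th hold has length $h_j=2\varphi(\theta_j)/\gamma_{n,\varphi}$ for some point $\theta_j$ in it. For continuous $g$ and $z$,

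$$\gamma_{n,\varphi}\langle\mathcal Ig,z\rangle=\sum_jh_j\varphi(\theta_j)g(t_j)z(t_j)+o(1)\longrightarrow\langle\varphi g,z\rangle .$$

The norm bound extends this limit to all $g,z\in H$. ∎

Call a WOT-closed set $\mathcal M\subset\mathcal B$ a *module* if $\psi\mathcal M\varphi\subset\mathcal M$ for all $\varphi,\psi\in L^\infty_+$.

**Lemma 4.** *Suppose a module contains $\theta\,\mathrm{Id}+B$, with $\theta$ real and $B$ compact. Then it contains $\eta\theta\,\mathrm{Id}+\psi B\varphi$ for all $\eta\ge0$ and $\varphi,\psi\in L^\infty_+$.*

**Proof.** Let $e_1,e_2,e_3$ be indicators of disjoint sets of period $T/n$, with densities $1/3$, $1/3$ and $\delta<1/3$. Put

$$\varphi_n=3\varphi e_1+\sqrt{\eta/\delta}\,e_3,\qquad \psi_n=3\psi e_2+\sqrt{\eta/\delta}\,e_3 .$$

The weak-$*$ limits of $\varphi_n$, $\psi_n$ and $\varphi_n\psi_n$ are $\varphi+\sqrt{\eta\delta}$, $\psi+\sqrt{\eta\delta}$ and $\eta$. Since $B$ is compact,

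$$\psi_n(\theta\,\mathrm{Id}+B)\varphi_n\to\eta\theta\,\mathrm{Id}+(\psi+\sqrt{\eta\delta})B(\varphi+\sqrt{\eta\delta})$$

in WOT. Let $\delta\to0$. ∎

**Theorem 1 (Results on bursts).** *Under Assumption 1:*

*R1: Positive multiples of bursts are WOT-dense in $\mathcal B$.*

*R2: Let $y_1,\dots,y_p\in H$ be linearly independent, and let $Z\subset H$ be finite-dimensional. There is a family of bursts with a common duration, a common number of updates, and holding times bounded below, with the following property. Whenever $f_1,\dots,f_p$ are sufficiently close to $y_1,\dots,y_p$, one member of the family maps every $f_j$ into $Z^\perp$.*

**Proof.** Let $\mathcal S$ be the WOT closure in R1. Multiplication is separately WOT-continuous, so $\mathcal S$ is closed under products. By Lemma 3 and approximation, $\varphi D\in\mathcal S$ for all $\varphi\in L^\infty_+$. Hence

$$\mathcal L=\{X\in\mathcal B:\ \psi X\varphi D\in\mathcal S\ \text{ for all }\varphi,\psi\in L^\infty_+\}$$

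is a module containing $\mathrm{Id}$, $D$, and $DG$ for every burst $G$. Since $D$ is invertible, R1 follows once we show $\mathcal L=\mathcal B$.

*Step 1: products and signs.* Fix $X,Y\in\mathcal L$. The operators $W$ with $X\psi W\varphi Y\in\mathcal L$ for all $\varphi,\psi\in L^\infty_+$ form a module. It contains $D$, because $\mathcal S$ is closed under products. As $k(T)<0$, Lemma 4 shows that it contains $-\mathrm{Id}$. Thus $-XY\in\mathcal L$. Taking $X=\mathrm{Id}$ gives $-\mathcal L=\mathcal L$, so $\mathcal L$ is closed under products.

*Step 2: shifts.* Extend elements of $H$ by $f(t+T)=-f(t)$, and let $R_sf=f(\cdot+s)$. Then $R_T=-\mathrm{Id}$. Let $C_s$ be the corresponding shift for the periodic extension.

Take $s\in(0,T)\cap T\mathbb Q$, and put $e=1_{(0,s)}$ and $e'=1-e$. When $ns/T$ is an integer, stopping $P_{n,1}$ at time $s$ gives the burst $C_s(e'+eP_{n,1})$. Therefore $\mathcal L$ contains

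$$DC_s(e'+eP_{n,1})(e'+\gamma_{n,1}e)\longrightarrow DC_s(e'+eDe).$$

Modulo compact operators, this limit is $k(T)C_s(e'+k(T)e)$, whereas $R_s=C_s(e'-e)$. Multiplying on the right by a positive step function and changing sign gives $R_s+B\in\mathcal L$ with $B$ compact. Lemma 4, applied to the module $R_{-s}\mathcal L$, gives $R_s\in\mathcal L$. By continuity and Step 1, this holds for every real $s$.

*Step 3: a convex cone.* Let

$$\mathcal A=\{B\text{ compact}:\mathrm{Id}+B\in\mathcal L\}.$$

This set contains $K$, contains every compact WOT limit of its elements, and is invariant under conjugation by $R_s$. By Lemma 4, $\mathcal A\subset\mathcal L$ and $\psi\mathcal A\varphi\subset\mathcal A$ for $\varphi,\psi\in L^\infty_+$.

For $B,B'\in\mathcal A$ and $t>0$, expanding $(\mathrm{Id}+tB)(\mathrm{Id}+tB')$ gives $B+B'+tBB'\in\mathcal A$. Letting $t\to0$ shows that $\mathcal A$ is closed under sums. Dividing by $t$ and letting $t\to\infty$ shows that it is closed under products.

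Approximation by step functions on rectangles now yields the following fact.

$(*)$ *Multiplying the kernel of $K$ by a bounded nonnegative function of both variables gives an element of $\mathcal A$.*

*Step 4: the cone is a linear space.* Since $k$ is nonconstant, $\kappa$ has a strict sign $\varsigma$ on some nondegenerate compact interval $O\subset(0,T)$. For bounded $\zeta\ge0$ supported in $O$, put $R[\zeta]=\int\zeta(r)R_r\,dr$.

If $T/m+\max O<T$, then $(*)$ gives $\varsigma1_{(0,T/m)}R[\zeta]\in\mathcal A$. Summing its conjugates by $R_{jT/m}$, $0\le j<m$, gives $\varsigma R[\zeta]\in\mathcal A$. Letting $\zeta$ concentrate at $r\in O$ shows that $\mathcal A$ is invariant under left and right multiplication by $\varsigma R_r$.

Apply this $2n$ times. For large $n$, the interval $2nO$ contains a full period $2T$. Hence $\mathcal A$ is invariant under multiplication on either side by every $R_s$, including $R_T=-\mathrm{Id}$. Thus $\mathcal A$ is a linear space.

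By $(*)$, it contains the rank-one kernel $1_I(t)1_{I'}(s)$ whenever $I'-I\subset O$. By shifting, it contains this kernel for all sufficiently short intervals $I,I'\subset(0,T)$. These operators span a WOT-dense subspace of $\mathcal B$, which proves R1.

*Step 5: exact cancellation.* Let $z_1,\dots,z_q$ be a basis of $Z$. Choose disjoint intervals $I_{ij}$ and nonzero continuous functions $\phi_{ij}$ supported in them, with mean zero and $|\phi_{ij}|\le1$. For $\xi$ in the unit ball of $\mathbb R^{qp}$, put $\varphi_\xi=2+\sum\xi_{ij}\phi_{ij}$. Choose $X_1,X_2\in\mathcal B$ with

$$DX_1y_j=\sum_i1_{I_{ij}},\qquad X_2^*z_i=\sum_j\phi_{ij}/\|\phi_{ij}\|^2 .$$

Then $\langle X_2\varphi_\xi DX_1y_j,z_i\rangle=\xi_{ij}$.

Approximate first $X_1$ and then $X_2$ using R1, and finally $\varphi_\xi D$ using Lemma 3. We obtain a norm-continuous family of bursts $B(\xi)$ of the stated kind, and a continuous factor $\gamma(\xi)>0$, such that

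$$\Psi(\xi)=\big(\gamma(\xi)\langle B(\xi)y_j,z_i\rangle\big)_{ij}$$

satisfies $|\Psi(\xi)-\xi|\le1/2$. If the $y_j$ are replaced by nearby $f_j$, then $\xi\mapsto\xi-\Psi(\xi)$ still maps the unit ball into itself. Brouwer's theorem gives a zero of $\Psi$. ∎

**Remark 1.** The sign structure of the traffic kernel matters. If $k$ were positive and nonincreasing, (4) would preserve nonnegative histories under every schedule, and R1 would fail.

## IV. Self-triggered Control with Finitely Many Updates

After the initial run of Lemma 1, the trigger has two parts. It first normalizes the state by updating at a peak of $|U|$. It then fires one burst that removes the slow modes. All times are computed in advance from the measured state.

**Lemma 5.** *There is a compact set $\mathcal Q\subset H\setminus\{0\}$, depending only on the road, with the following property. An update at time $0$ and at most one more in $[T,2T]$ make $d_{3T}$ a scalar multiple of an element of $\mathcal Q$.*

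**Proof.** Let $U^0$ be the evolution of $U$ when $u_0=U(0)$ is held, and put

$$m=\max\Big\{|u_0|,\ \max_{[T,2T]}|U^0|\Big\}.$$

If $m=0$, then $d_{3T}=0$. If $m>|u_0|$, update at the first time in $[T,2T]$ at which $|U^0|=m$. Otherwise do not update. The value $u$ held after time $2T$ then satisfies $|u|=m$.

Without the second update, $|d|\le2m$ on $[T,2T]$. That update adds the response to a step of size at most $2m$. Hence $|d|\le Cm$ on $[T,2T]$, and (4) gives $|d|+|\dot d|\le Cm$ on $[2T,3T]$.

So $y=d_{3T}/u$ satisfies

$$\|y\|_{W^{1,\infty}}\le C,\qquad y(T)+\int_0^Tk(T-s)y(s)\,ds=1 .$$

These conditions define a compact set that excludes $0$. ∎

**Lemma 6.** *Assume (3). Fix $\varepsilon\in(0,1)$ and put $\Omega=e^{bT/2}$. For large $b$ there is $\sigma\in[b/2,b/2+1]$ with $\delta_\sigma\ge c$ such that every $f\in\mathcal Q$ is mapped into $Z_\sigma^\perp$ by a burst with:*

- *duration at most $C$;*
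- *at most $C\Omega^{(1+\varepsilon)(1+3\varepsilon)}$ updates;*
- *holding times bounded below independently of $f$.*

*Here $c$ and $C$ depend only on the road and on $\varepsilon$.*

The proof is in the Appendix.

Let $N^\star(b,\mu)$ be the least $N$ such that every initial state has a schedule with at most $N$ updates that keeps the barrier.

**Theorem 2 (Results under state-dependent timing).** *Under Assumption 1:*

*R1: There is a self-trigger that keeps the barrier and stops updating. Its number of updates and its last update time are bounded above, and its dwell-times are bounded below, by positive constants independent of the initial state.*

*R2: Let $\nu$ be the number of distinct zeros of $\Delta$ with real part greater than $-b/2$. For some initial state, every piecewise-constant input that achieves $V_1(t)=O(e^{-bt})$ has more than $\nu/2$ pieces. Moreover, $\nu\ge ce^{bT/2}$ for large $b$.*

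*R3: If (3) holds, then*

$$\lim_{b\to\infty}\frac{\ln N^\star(b,\,b+1/T)}{b}=\frac T2 .$$

**Proof.** *R1.* Fix a regular $\sigma\ge b/2$. Apply R2 of Theorem 1 to each $y\in\mathcal Q$, with $p=1$ and $Z=Z_\sigma$. Finitely many of the resulting neighborhoods cover $\mathcal Q$.

Use Lemma 5, and at time $3T$ start a burst that maps $d_{3T}$ into $Z_\sigma^\perp$. Update once more at its end and hold forever. The duration, the count and the dwell-times are uniformly controlled, because only finitely many families occur. Lemma 1(a) bounds the state up to the last update, and Lemma 2(b) bounds it afterwards. Thus (6) holds, and Lemma 1(b) applies.

*R2.* The assumed decay makes $\hat d$ holomorphic on $\operatorname{Re}\lambda>-b/2$. Hence the right side of (5) vanishes at all $\nu$ zeros.

Since $D$ is invertible, the values of $\widehat{Df}$ at these zeros fill the $\nu$-dimensional real space of conjugate-symmetric vectors. The sum in (5) depends smoothly on $2N-1$ real parameters. If $2N-1<\nu$, its values form a null set, and we choose $f$ for which cancellation is impossible for all such $N$. The bound on $\nu$ follows from Lemma 2(a).

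*R3.* In the proof of R1, use the bursts of Lemma 6. Lemmas 1(a) and 2(b) then give (6) with $\ln M=O(b)$. Hence

$$c\,\Omega\le N^\star\le Cb\,\Omega+C\Omega^{(1+\varepsilon)(1+3\varepsilon)} .$$

Let $b\to\infty$ and then $\varepsilon\to0$. ∎

**Remark 2.** The last held value is zero, because $u=d+U$ decays. The sign therefore returns permanently to the equilibrium speed. For the road simulated in [1], $T=6.875$ minutes, $a_1\approx1.89$ and $a_2\approx3.31$, so (3) holds.

## V. Clock-driven Updates

A *clock* is a fixed set $\mathcal C\subset[0,\infty)$ that contains $0$ and whose points are at least some $\tau>0$ apart. The periodic event-triggers of [1] use the clock $h\mathbb N$. A *timetable* is a state-independent schedule with a positive minimal dwell-time, so it is itself a clock.

For a finite schedule $\Theta=\{t_0,\dots,t_n\}$, let $u_\Theta(f)$ be the last held value. This is a bounded linear functional of $f$. Put $S(\Theta)=\sum_l(t_l+T)$.

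**Lemma 7.** *For each clock there are $A,c>0$ such that $\|u_\Theta\|\ge ce^{-3AS(\Theta)}$ for every finite schedule $\Theta\subset\mathcal C$.*

**Proof.** We construct a solution on which the updates have no effect. By Lemma 2(a), we can choose $A$ so large that $e^{-A\tau}\le1/5$ and each interval $[jA,(j+1)A]$, $j\ge1$, contains $-\operatorname{Re}\lambda$ for some zero $\lambda$ of $1+\hat k$. Choose such zeros $\lambda^{(i)}$ with

$$3(n-i)+1\le-\operatorname{Re}\lambda^{(i)}/A\le3(n-i)+2,\qquad 0\le i\le n .$$

The convex function $\Phi(t)=3A\sum_l(t_l-t)_+$ has slopes $-3A(n-i+1)$ and $-3A(n-i)$ on the two sides of $t_i$. Therefore

$$e_i(t):=e^{\Phi(t_i)+\lambda^{(i)}(t-t_i)}\quad\text{satisfies}\quad |e_i(t)|\le e^{\Phi(t)-A|t-t_i|}.$$

The matrix $\big(e^{-\Phi(t_l)}e_i(t_l)\big)_{l,i}$ has unit diagonal and off-diagonal absolute row sums at most $1/2$. Hence there are coefficients $|\eta_i|\le2$ such that

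$$d=1+\operatorname{Re}\sum_i\eta_ie_i$$

vanishes at every $t_l$.

For this function, $d+U\equiv1+\hat k(0)=e^{-a_1}$. It is therefore the closed-loop solution for $\Theta$, with held value $e^{-a_1}$. On $[-T,0]$ it is bounded by $4e^{\Phi(-T)}=4e^{3AS(\Theta)}$. ∎

**Theorem 3 (Results under clock-driven timing).** *Under Assumption 1:*

*R1: There is a timetable with $N(t)\le C\ln(2+t)$ that keeps the barrier for every initial state.*

*R2: For every clock there are $c>0$ and a dense set of initial states with the following property. Every schedule in the clock that achieves $V_1(t)=O(e^{-bt})$ satisfies $\liminf_{t\to\infty}N(t)/\ln t\ge c$, even if it is chosen with knowledge of the state.*

*R3: For every $\bar\tau>0$ there is an eventually periodic timetable, contained in some uniform grid, that keeps the barrier for every initial state and has long-run average dwell-time greater than $\bar\tau$.*

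**Proof.** *R1.* Choose a regular $\sigma$ with $\eta:=\sigma-2\omega-3b/2>0$. By Theorem 1, some burst $B$ maps $Y_\sigma$ into $Z_\sigma^\perp$. Thus $E_tBE_s=0$ for all $s,t$.

Alternate holds of lengths $g_j$ with copies of $B$, where $g_j\le g_{j+1}\le2g_j$. Let $f_j$ be the history at the start $T_j$ of the $j$th hold, and put $q_j=e^{bT_j/2}\|f_j\|$. Since $f_{j+1}=BG_{g_j}f_j$,

$$G_tf_{j+1}=F_tf_{j+1}+E_tBF_{g_j}f_j . \tag{8}$$

We have $\|E_t\|\le Ce^{\omega t}$. Hence, for $0\le t\le g_{j+1}$,

$$e^{b(T_{j+1}+t)/2}\|G_tf_{j+1}\|\le Ce^{-\eta t}q_{j+1}+Ce^{-\eta g_j}q_j .$$

In particular, $q_{j+2}\le Ce^{-\eta g_j}(q_j+q_{j+1})$. For large $g_1$ the coefficient is at most $1/4$, so $q_j\le C\|f\|$ for all $j$. Lemma 1(a) controls the first hold and the bursts, and (6) follows. Take $g_{j+1}=2g_j$ and apply Lemma 1(b).

*R2.* Ball's plank theorem [16] states that if countably many slabs cover a ball of radius $\varrho$ in a Banach space, then their half-widths sum to at least $\varrho$. Summing over the finite schedules in the clock gives

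$$\sum_\Theta e^{-AS(\Theta)}\le\prod_{t\in\mathcal C}\big(1+e^{-A(t+T)}\big)<\infty .$$

Thus, for small $\epsilon$, the slabs $\{f:|u_\Theta(f)|\le\epsilon e^{-AS(\Theta)}\|u_\Theta\|\}$ do not cover a given ball. By Lemma 7, every ball contains an $f$ such that

$$|u_\Theta(f)|\ge c_fe^{-4AS(\Theta)}\qquad\text{for all }\Theta,\quad c_f>0. \tag{9}$$

Take any schedule in the clock that achieves the stated decay from this $f$. Since $u=d+U$, we have $\|u\|_{L^2(t-\tau,t)}=O(e^{-bt/2})$. By (9), no held value is zero, so the schedule is infinite.

Put $S_n=S(\{t_0,\dots,t_n\})$. Taking $t=t_{n+1}$ and using (9) gives $bt_{n+1}/2\le4AS_n+C$. Hence

$$S_{n+1}\le(1+8A/b)S_n+C,\qquad t_n\le C(1+8A/b)^n .$$

This proves R2 with $c=1/\ln(1+8A/b)$.

*R3.* In the proof of R1, take $g_j=g$, a large integer. Replace $B$ by a nearby burst $B'$ with rational holding times. This adds the term $E_t(B'-B)E_gf_j$ to (8).

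Bursts depend strongly continuously on their holding times, and $E_g$ has finite rank. For fixed $g$, the added operator can therefore be made arbitrarily small in norm, uniformly for $t\le g$, and (6) persists. Use a rational period in Lemma 1(b). The number of updates per cycle is fixed, while $g$ is arbitrarily large. ∎

## VI. Conclusions

For the nominal linearized ARZ model, a performance barrier imposes no ceiling on the average dwell-time of the sampled backstepping law. State-dependent timing needs a bounded number of updates, while the best timetable needs a logarithmic number. The savings come from short bursts of rapid updates, so average dwell-time alone is an incomplete measure of driver safety.

The bounded and logarithmic counts use exact cancellation, and we make no robustness claim for them. The constants are not explicit, and the dwell-times may be shorter than those certified in [1]. We leave open the exponent when (3) fails, and the optimal count on a prescribed uniform grid.

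## Appendix: Proof of Lemma 6

Constants depend only on the road and on $\varepsilon$. The symbols $O$ and $o$ refer to $b\to\infty$, uniformly in $f\in\mathcal Q$. The plan is to create a few narrow pulses, use them to make $\dot U$ change sign throughout the window on a scale finer than $1/\Omega$, and then cancel the slow modes in one pass.

**Step 1: the slow modes vary slowly.** On the strip $|\operatorname{Re}\lambda+b/2|\le3$, the derivative of $\widehat{k'}$ is $O(\Omega/b)$. Hence $|\Delta'|\ge c\Omega$ and $|\Delta''|\le C\Omega$ there.

It follows that on the narrower strip $|\operatorname{Re}\lambda+b/2|\le2$ the zeros are uniformly separated. By Rouché's theorem, on that strip,

$$|\Delta(\lambda)|\ge c\Omega\min\{1,\operatorname{dist}(\lambda,\Delta^{-1}(0))\}.$$

These zeros have modulus $O(\Omega)$, so there are $O(\Omega)$ of them. Some line $\operatorname{Re}\lambda=-\sigma$ with $\sigma\in[b/2,b/2+1]$ therefore stays at distance $c/\Omega$ from all zeros. Thus $\delta_\sigma\ge c$.

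Each $e\in\mathcal E_\sigma$ solves (4), so $\hat e=(e(0)+\widehat{De_0})/\Delta$, where $e_0$ is its history at time $0$. Integrate $\lambda^je^{\lambda t}\hat e(\lambda)$ around the rectangle $-\sigma\le\operatorname{Re}\lambda\le C$, $|\operatorname{Im}\lambda|\le C\Omega$. On its boundary $|\Delta|\ge c$, so

$$\sup_{[-T,0]}|e^{(j)}|\le C_j\Omega^{j+3}\sup_{[-T,0]}|e| .$$

Put $\phi=e(-\,\cdot)$ on $(0,T)$. The case $j=1$ gives $\|\phi\|_\infty\le C\Omega^4\|\phi\|_1$, and hence $\|\phi^{(j)}\|_1\le C_j\Omega^{j+7}\|\phi\|_1$. Now use the Gagliardo–Nirenberg inequality

$$\|\phi'\|_1\le C_j\big(\|\phi\|_1^{1-1/j}\|\phi^{(j)}\|_1^{1/j}+\|\phi\|_1\big)$$

with $j\ge14/\varepsilon$. The operator $D^*$ is bounded on $W^{1,1}$ and invertible on $L^1$. Therefore

$$\|\psi'\|_1\le C\Omega^{1+\varepsilon/2}\|\psi\|_1\qquad(\psi\in Z_\sigma). \tag{10}$$

**Step 2: jumps across zero.** By (3), $\kappa(0)\ne0$. Fix an integer $L$ such that $\kappa$ has no zero on $[0,T/L]$. Put $p_i=(i-\frac12)T/L$ for $1\le i\le L$, and let $P$ be the pass with updates at $0,p_1,\dots,p_L$.

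By (7), $P$ maps $H$ boundedly onto the piecewise $H^1$ functions that vanish at $0^+$ and at each $p_i^+$. For some such function $f_0$, the function $g=f_0+Kf_0$ satisfies

$$g(p_i^-)>0>g(p_i^+)\qquad(1\le i\le L). \tag{11}$$

To see this, work from right to left to make each $Kf_0(p_i)$ negative. Then add a tall spike of small integral just before each $p_i$.

The histories whose image under $P$ satisfies (11) thus form a nonempty open cone. By R1 of Theorem 1 and compactness of $\mathcal Q$, one of finitely many fixed bursts, followed by $P$, maps any $f\in\mathcal Q$ to such an $f_0$. The margins in (11) and the piecewise $H^1$ bounds are uniform.

**Step 3: isolating narrow pulses.** Let $n$ be the least multiple of $L$ above $\Omega^{1+\varepsilon}$, and put

$$w=n^{-1-\varepsilon},\qquad \vartheta=n^{-2\varepsilon}.$$

Call $(p_i-w,p_i)$ and $(p_i,p_i+w)$ the $i$th pair of *slots*. On them $g\ge c$ and $g\le-c$, respectively. An interval is *finely sampled* if its holds have lengths between $\vartheta w/8$ and $\vartheta w$.

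From now on all holds have length at most $w$, and we divide the history by $k(T)w$ after each pass. This scaling does not affect orthogonality. By (7), a pass then maps $f$ to $f^+$, where

$$f^+=w^{-1}\mathcal I\,(f+Kf-wJf^+). \tag{12}$$

The operator $w^{-1}\mathcal I$ has norm at most one on $L^1$ and on $L^\infty$. Hence $f\mapsto f^+$ is uniformly bounded on both spaces, and on each hold $I$,

$$\sup_I|f^+|\le C\frac{|I|}{w}\Big(\sup_I|f|+\int_{\inf I}^T|f|+w\|f\|_1\Big). \tag{13}$$

Apply passes in which each slot is one hold and the rest is finely sampled. Call the results $f_1,f_2,\dots$. Let $\rho_j$ be the supremum of $|f_j|$ off the slots, and $\rho_j'$ its supremum on $(p_L+w,T)$. For any fixed number of passes, (13) gives

$$\rho_{j+1}\le C\vartheta(\rho_j+w),\qquad \rho'_{j+1}\le C\vartheta(\rho_j'+w\rho_j+w^2).$$

After a number $j_0$ of passes depending only on $\varepsilon$, we have $\rho_{j_0}=O(\vartheta w)$ and $\rho'_{j_0}=O(\vartheta w^2)$.

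Make one more pass, now cutting each slot into a fixed number of equal holds, and stop it at $p_L+w$. The scaled history $f_A$ at that time consists of $f_{j_0}/(k(T)w)$ restricted to $(p_L+w,T)$, followed by $f_{j_0+1}$ restricted to $(0,p_L+w)$. The $i$th pair of slots now fills $(iT/L-2w,\,iT/L)$, and $f_A=O(\vartheta w)$ elsewhere.

On the slots, (12) gives $f_1=w^{-1}\mathcal Ig+o(1)$, and $f_{j+1}=w^{-1}\mathcal If_j+o(1)$ for $j\ge1$. The operator $\mathcal I$ preserves order. So, up to $o(1)$, each slot keeps its sign, and the modulus of its mean is bounded below by a positive constant depending on the numbers of holds used. Cutting a slot into $m$ equal holds makes this mean $O(1/m)$.

Let $m_i$ be $w^{-1}$ times the integral of $f_A$ over the $i$th pair. Off the slots,

$$w^{-1}Kf_A(t)=\sum_{iT/L>t}m_i\,\kappa(iT/L-t)+o(1). \tag{14}$$

Choose the numbers of holds in rapidly increasing order: first for the slots of one sign, with $i=1,\dots,L$, and then for the remaining slots. The first term of the sum in (14) then dominates for every $t$. We can therefore give the sum either sign and make it as small as we wish, while keeping it bounded away from zero. These choices are independent of $b$ and $f$. We arrange that $w^{-1}Kf_A\ge c_A>0$ off the slots.

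**Step 4: both signs in every cell.** Divide $[0,T]$ into $n$ equal cells with left endpoints $\tau_l$. In the next pass, hold on each $(\tau_l,\tau_l+w)$, cut the slots into fixed numbers of equal holds, and sample the rest finely. Call the result $f_B$. By (12) and (13),

$$(c_Ax-o(1))\,w\le f_B(\tau_l+xw)\le Cw\qquad(0<x<1),$$

and $f_B=O(\vartheta w)$ on the finely sampled part.

Since $nw\to0$, the $L^1$ norm of $f_B$ off the slots is $o(w)$. Hence (14) also holds for $f_B$, with its own $m_i$. This time choose the subdivisions so that $-c_A/4\le w^{-1}Kf_B\le-c$ off the slots. Then $g_B=w^{-1}(f_B+Kf_B)$ satisfies

$$c\le\pm g_B\le C\ \text{ on }I_l^\pm,\qquad I_l^+=(\tau_l+\tfrac w2,\tau_l+w),\quad I_l^-=(\tau_l+w,\tau_l+\tfrac{3w}2).$$

**Step 5: the last pass.** For $\xi\in[-1,1]^n$, cut $I_l^\pm$ into an initial hold of length $\max\{\vartheta w,\pm\xi_lw/4\}$, followed by $\lceil1/\vartheta\rceil$ equal holds. Sample the slots with holds of length comparable to $\vartheta w^2$, and sample the rest finely.

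Let $y_\xi$ be the image of $f_B/w$ under (12). It depends continuously on $\xi$. If $\xi_l\neq0$, then on the initial hold of $I_l^{\operatorname{sgn}\xi_l}$ the function $y_\xi$ has the sign of $\xi_l$, and its integral there has modulus between $c\xi_l^2w$ and $Cw$. Everywhere else, (13) gives $y_\xi=O(\vartheta)$.

For $\psi\in Z_\sigma$, let $\xi_l(\psi)$ be $4T\psi(\tau_l)$ truncated to $[-1,1]$. Then

$$\xi_l^2|\psi(\tau_l)|\ge|\psi(\tau_l)|-\frac1{4T},\qquad \sum_l|\psi(\tau_l)|\ge\frac nT\|\psi\|_1-\|\psi'\|_1 .$$

Consequently, when $\|\psi\|_1=1$,

$$\langle y_{\xi(\psi)},\psi\rangle\ge cnw-Cw\|\psi'\|_1-C\vartheta>0$$

for large $b$. Here we used $\|\psi'\|_1=o(n)$, which follows from (10), and $\vartheta=o(nw)$.

Let $\Psi(\psi)$ be the orthogonal projection of $y_{\xi(\psi)}$ onto $Z_\sigma$. Suppose $\Psi$ had no zero on $\{\psi\in Z_\sigma:\|\psi\|_1\le1\}$. By Brouwer's theorem, $-\Psi/\|\Psi\|_1$ would then have a fixed point, which contradicts the last inequality. Hence $y_\xi\perp Z_\sigma$ for some $\xi$.

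After Step 2 we used $j_0+3$ passes, one of them truncated. Each has $O(1/(\vartheta w))=O(n^{1+3\varepsilon})$ updates, and all their holds have length at least $c\vartheta w^2$. This proves the lemma. ∎
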